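# Unbranch: Hiding Conditionals in Branch-Free String Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Programming by Example (PBE) for strings rests on programs that copy parts of the input and concatenate them. Wang, Baluta, Kolluri and Saxena showed that a modest number of examples provably suffices for such programs to generalize. We ask whether a generalizing program can also be found quickly. One might hope so, since their concatenation language has no conditionals. Our main contribution is a compiler (called Unbranch) which shows that concatenation can branch anyway. Up to fixed encodings of input and output, it turns every decision tree into a program that deletes some columns of a record and joins the rest. Each column is a binary word of one or two letters, and the output reveals only the label of the leaf reached.

It follows that no synthesizer for these programs generalizes in polynomial time, whatever language it answers in, unless Learning with Errors in dimension $n$ can be solved in time $2^{O(\sqrt n\log n)}$. For statistical-query synthesizers we prove an unconditional lower bound of $N^{\Omega(\log N/\log\log N)}$ on $N$ columns. The boundary is sharp: with fixed column widths, or with a one-letter alphabet, polynomial time suffices.

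## 1 Introduction

A PBE synthesizer receives input-output examples of an unknown target and must return a program that behaves like the target on new inputs. The SynGuar framework of Wang et al. [1] guarantees this. It counts the programs consistent with the examples and uses the count to decide how many more examples to request.

Wang et al. apply their framework to two languages. One, built on PROSE [3] and modeled on FlashFill [2], concatenates substrings of the input and has no conditionals. The other, built on synthesis through unification (STUN) [4], combines programs with `if-then-else`. In their experiments with the second language, each extra conditional sharply raises the number of examples required. They also report that processing many examples can be slow in the first.

It is natural to regard the first language as the tame one. A concatenation writes every intermediate result directly into its output, so it appears to have nowhere to hide a computation. This paper examines that intuition through two questions.

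**RQ1.** Can a branch-free string program evaluate nested conditionals while revealing only their result?

**RQ2.** Can any synthesizer for branch-free string programs guarantee generalization in polynomial time?

We answer RQ1 positively, using a very small fragment of the PROSE language. A *column selector* receives a record of $N$ words and concatenates a fixed subset of them, in their original order. We show that column selectors simulate all $q$-way decision trees of depth $d$ on $r$ variables with Boolean labels, where $N\le r(qd)^{O(d)}$ (Theorem 4.1). The encodings of input and output do not depend on the tree.

This gives a negative answer to RQ2 under the subexponential hardness of Learning with Errors (Theorem 5.1). For statistical-query algorithms the answer is negative unconditionally (Theorem 5.3). Both results allow the synthesizer to return any efficiently executable predictor, such as a program with loops or a neural network. Yet SynGuar needs only $O(N)$ examples on the same tasks, for constant error and confidence.

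To our knowledge, these are the first superpolynomial lower bounds on learning FlashFill-style concatenations that hold regardless of the output language. NP-hardness of finding a consistent program cannot give such a bound. Over a one-letter alphabet, finding a consistent selector means solving linear equations in 0/1 unknowns, but generalizing is easy (Theorem 5.4).

## 2 Overview

Consider two bits $c$ and $e$, and a record with six columns, each depending on only one of the bits. For this example alone we allow empty columns, shown as dashes.

| $c$ | $e$ | $0^c$ | $0^{1-e}$ | $c$ | $0^e$ | $1-c$ | $0^{1-c}$ | Concatenation |
|---|---|---|---|---|---|---|---|---|
| 0 | 0 | – | 0 | 0 | – | 1 | 0 | `0010` |
| 0 | 1 | – | – | 0 | 0 | 1 | 0 | `0010` |
| 1 | 0 | 0 | 0 | 1 | – | 0 | – | `0010` |
| 1 | 1 | 0 | – | 1 | 0 | 0 | – | `0100` |

The output depends only on $c\wedge e$. Once the column boundaries are gone, the first three rows cannot be told apart. Our task is to extend this coincidence to arbitrary decision trees, without using empty columns.

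**Problem Setup.** A *record* is a tuple $x=(x_1,\dots,x_N)$ of nonempty words over $\{0,1\}$. It is *short* if every word has one or two letters. For $I=\{i_1<\dots<i_k\}$, the column selector $f_I$ is
$$f_I(x)=x_{i_1}x_{i_2}\cdots x_{i_k}.$$
Let $H_N$ be the set of column selectors. A synthesizer is given $N$ and an oracle for examples $(x,f_I(x))$, where the inputs are drawn independently from an unknown distribution $\mathcal D$. The error of a program $f$ is $\Pr_{x\sim\mathcal D}[f(x)\ne f_I(x)]$.

**Definition 2.1.** An algorithm is an *$(\epsilon,\delta)$-synthesizer for column selectors* if, for every target in $H_N$ and every distribution on short records, it returns a program of error at most $\epsilon$ with probability at least $1-\delta$. The program need not belong to $H_N$. The synthesizer *runs in time $T(N)$* if this bounds both its own running time and the time to evaluate its answer on a record.

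We take $T$ to be nondecreasing and time-constructible. Unlike the definition in [1], ours counts returning *None* as a failure. This is harmless for SynGuar, which never returns *None* when the target lies in its hypothesis space. Since $|H_N|\le 2^N$, SynGuar with exact counts meets Definition 2.1 using $O((N+\ln(1/\delta))/\epsilon)$ examples.

The source programs of our compiler are decision trees. Fix $q\ge2$ and variables $v=(v_1,\dots,v_r)\in\{0,\dots,q-1\}^r$. Each internal node reads one variable and has a child for each value. Each leaf carries a label in $\{0,1\}^\lambda$, where $\lambda\ge1$. We write $F(v)$ for the label that a tree $F$ reaches on $v$. For instance, a STUN program with $d$ nested conditions and constant branches of equal length is a tree of depth $d$ on the truth values of its conditions.

## 3 The Unbranch Framework

We first compile trees into an intermediate language. Section 4 turns this language into column selectors.

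**A Starting Point.** A *test* is a Boolean function of the form $[v_i\in J]$ or $1-[v_i\in J]$, where $J$ is a possibly empty interval. In particular, the constants $0$ and $1$ are tests.

**Definition 3.1.** Let $t\ge1$. A *$t$-piece* is a triple $(e;u_0,u_1)$, where $e$ is a test and $u_0,u_1$ are binary words with
$$(|u_0|,|u_1|)=(1,1)\quad\text{or}\quad(|u_0|,|u_1|)=(t,t+1).$$
Its value on $v$ is $u_{e(v)}$. A *$t$-template* $P$ is a sequence of $t$-pieces. Its value $P(v)$ is the concatenation of their values.

We call a piece of shape $(1,1)$ a *letter piece*. Its value is $e$, $1-e$, $0$ or $1$, so that value is itself a test. We write $\langle e\rangle$ for the letter piece $(e;0,1)$.

For a nonempty word $B$ and a test $e$, the word $B^{t+e}$ is the value of a $t$-template. To see this, cut $B^t$ into $|B|$ words of length $t$, cut $B^{t+1}$ into $|B|$ words of length $t+1$, and pair them in order. We also denote this template by $B^{t+e}$.

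### 3.1 Key Observations & Challenges

First, the gate of Section 2 does not compose directly. It consumes bits that control lengths, but its result is the position of a marker in a word of fixed length. We therefore never feed its result to another gate. Instead, we apply the gate to each letter piece of an existing template, with one common control bit. This *masks* the template: its output becomes blank when the control bit is off.

Second, the gate accepts letter pieces only, whereas a template also has pieces of varying length. We spread the output out with zeros until every change of length can take place inside a run of zeros. Such runs need no masking. This step turns a $(t+1)$-template into a $t$-template, so we start with a large $t$ and spend one unit per level of the tree.

Lastly, masking all branches but one still reveals the chosen branch through its position. We hide the position by moving blank blocks from one end of the output to the other.

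### 3.2 Unbranch Algorithm

For $t\ge1$, define
$$\ell_t=(t+2)(2t+1)+2,\qquad W_t=(t+1)(2t+3),\qquad \kappa_t=(t+1)(q-1).$$
For $a\in\{0,1\}$, let $Y_a$ be the word of length $\ell_t$ that contains a single $1$, preceded by exactly $(t+1)(t+2)-a$ zeros. We suppress its dependence on $t$.

Let $\theta_t$ replace each letter $a$ of a word by $Y_aY_0^{W_t-1}$. This map is injective and multiplies lengths by $W_t\ell_t$.

The algorithm uses three operations. For tests $c$ and $e$, the *gate* is the $t$-template
$$\mathrm{Gate}_t(c,e)=(0^{t+c})^{t+1}\cdot 0^{t+(1-e)}\cdot\langle c\rangle\cdot 0^{t+e}\cdot\langle 1-c\rangle\cdot(0^{t+(1-c)})^{t+1}.$$
The operation $\mathrm{Mask}_t(P,c)$ is constructed in Lemma 3.3 below. Finally, suppose that $P_0,\dots,P_{q-1}$ are $(t+1)$-templates whose values all have length $L$. With $B=\theta_t(0^L)$, define
$$\mathrm{Select}_t(v_i;P_0,\dots,P_{q-1})=\prod_{a=1}^{q-1}B^{\,t+[v_i<a]}\;\prod_{a=0}^{q-1}\mathrm{Mask}_t(P_a,[v_i=a])\;\prod_{a=1}^{q-1}B^{\,t+[v_i\ge a]}.$$
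Products denote concatenation in increasing order of $a$.

Given a tree of depth at most $d$, we add dummy nodes until every leaf has depth exactly $d$. We then call the following procedure with $t=1$.

**Algorithm 1.** Unbranch compiles a decision tree into a $t$-template.

```
1: procedure Unbranch(F, t)
2:   if F is a leaf with label w then
3:     return the constant letter pieces that spell w
4:   let v_i be the variable read at the root of F
5:   for a = 0, ..., q-1 do
6:     P_a <- Unbranch(child a of F, t+1)
7:   return Select_t(v_i; P_0, ..., P_{q-1})
```

### 3.3 Analysis of the Algorithm

We establish two properties.

**(P1: Exactness)** The value of the compiled template is an injective encoding of the leaf label. The encoding is the same for all trees.

**(P2: Size)** The encoding has length $\lambda(qd)^{O(d)}$.

We begin with the three operations.

**Lemma 3.2 (Gate).** *The value of $\mathrm{Gate}_t(c,e)$ is $Y_{ce}$.*

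*Proof.* Its length is always $(t+1)(2t+1)+(2t+1)+2=\ell_t$. It contains exactly one $1$, supplied by either $\langle c\rangle$ or $\langle1-c\rangle$. If $c=1$, the number of zeros before this $1$ is
$$(t+1)^2+(t+1-e)=(t+1)(t+2)-e.$$
If $c=0$, the number is $t(t+1)+(2t+1)+1=(t+1)(t+2)$. ∎

**Lemma 3.3 (Masking).** *For every $(t+1)$-template $P$ and test $c$, there is a $t$-template $\mathrm{Mask}_t(P,c)$ whose value is $\theta_t(P(v))$ if $c(v)=1$, and $\theta_t(0^{|P(v)|})$ if $c(v)=0$.*

*Proof.* Since $\theta_t$ respects concatenation, it suffices to treat a single piece $(e;u_0,u_1)$. Write $W=W_t$. Obtain $U_0$ and $U_1$ from $u_0$ and $u_1$ by replacing each letter $a$ with $a0^{W-1}$.

*Step 1: $U_e$ is the value of a template made only of letter pieces and copies of $0^{t+e}$.*

This is immediate if $|u_0|=|u_1|=1$. Otherwise,
$$|U_0|=W(t+1),\qquad |U_1|=W(t+2),$$
and the two words together contain at most $2t+3$ ones. Read both words from left to right, using the following rule until $W$ long steps have been made.

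- If the next $t$ letters of $U_0$ and the next $t+1$ letters of $U_1$ are all zeros, consume them and emit the piece $0^{t+e}$. This is a *long step*.
- Otherwise, consume one letter from each word, say $a_0$ and $a_1$, and emit $(e;a_0,a_1)$. This is a *short step*.

A short step occurs only when some $1$ lies among the next $t+1$ letters of its word. Every step advances both words, so a given $1$ can be in this position for at most $t+1$ steps. Hence at most $(t+1)(2t+3)=W$ short steps occur.

The rule never runs out of letters. After $j<W$ long steps and at most $W$ short steps, the unread part of $U_0$ has length at least
$$W(t+1)-jt-W=(W-j)t\ge t.$$
The unread part of $U_1$ is longer by $W-j\ge1$.

The process therefore completes $W$ long steps. The unread parts then have equal length, and we finish them with short steps. The emitted pieces spell $U_0$ when $e=0$ and $U_1$ when $e=1$.

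*Step 2: apply the gate.*

In the template from Step 1, replace each letter piece, whose value is some test $e'$, by $\mathrm{Gate}_t(c,e')$. Replace each piece $0^{t+e}$ by the template $Y_0^{t+e}$. The result is a $t$-template.

By Lemma 3.2, its value is obtained from $U_e$ by replacing every letter $a$ with $Y_{ca}$. This is $\theta_t(u_e)$ when $c=1$, and $\theta_t(0^{|u_e|})$ when $c=0$. ∎

**Lemma 3.4 (Selection).** *The value of $\mathrm{Select}_t(v_i;P_0,\dots,P_{q-1})$ is*
$$B^{\kappa_t}\,\theta_t(P_{v_i}(v))\,B^{\kappa_t}.$$

*Proof.* Let $v_i=j$. By Lemma 3.3, the three products have values
$$B^{t(q-1)+(q-1-j)},\qquad B^j\,\theta_t(P_j(v))\,B^{q-1-j},\qquad B^{t(q-1)+j}.$$
On each side of $\theta_t(P_j(v))$, the exponents of $B$ sum to $(t+1)(q-1)$. ∎

**Theorem 3.5 (P1).** *There are an integer $L$ and an injective map $E:\{0,1\}^\lambda\to\{0,1\}^L$, depending only on $q,d,\lambda$, with the following property. For every tree $F$ of depth at most $d$, Algorithm 1 returns a $1$-template with value $E(F(v))$ on every $v$.*

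*Proof.* Set $E_0(w)=w$ and $L_0=\lambda$. For $h=1,\dots,d$, put $t=d+1-h$ and $B=\theta_t(0^{L_{h-1}})$, and define
$$E_h(w)=B^{\kappa_t}\,\theta_t(E_{h-1}(w))\,B^{\kappa_t},\qquad L_h=(2\kappa_t+1)W_t\ell_tL_{h-1}.$$
Each $E_h$ is injective, and all its values have length $L_h$.

We claim that the call on a subtree $F'$ of height $h$ returns a $(d+1-h)$-template with value $E_h(F'(v))$. This holds for leaves. If it holds at height $h-1$, then the children's values all have length $L_{h-1}$, and Lemma 3.4 gives the claim at height $h$. Take $E=E_d$ and $L=L_d$. ∎

**Theorem 3.6 (P2).** *The length $L$ is at most $\lambda\,(18q(d+1)^5)^d$, and the compiled template has at most $L$ pieces.*

*Proof.* For $t\ge1$,
$$2\kappa_t+1\le2q(t+1),\qquad W_t\le3(t+1)^2,\qquad \ell_t\le3(t+1)^2.$$
Each of the $d$ levels thus multiplies the length by at most $18q(d+1)^5$. Every piece contributes at least one letter to the output. ∎

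## 4 Retrofitting Unbranch into the PROSE Language

A template depends on the tree it was compiled from. To obtain a synthesis task, we need one input format that serves all trees.

**Theorem 4.1.** *For all $q\ge2$ and $d,r,\lambda\ge1$, there are an integer*
$$N\le24\lambda rq^2\,(18q(d+1)^5)^d,$$
*a map $X$ from $\{0,\dots,q-1\}^r$ to short records with $N$ columns, and an injective encoding $E$ of labels, with the following property. For every tree $F$ of depth at most $d$, there is a set $I$ such that*
$$f_I(X(v))=E(F(v))\qquad\text{for all }v.$$
*The maps $X$ and $E$ are computable in time polynomial in $N$.*

*Proof.* There are at most $2rq^2$ tests. There are $4+8=12$ pairs of words of shape $(1,1)$ or $(1,2)$. We can therefore fix a list of $24rq^2$ entries, with repetitions, that contains every $1$-piece.

Take $E$ and $L$ from Theorem 3.5. Let $X(v)$ consist of $L$ consecutive copies of the list, with each entry evaluated on $v$. This is a short record with $N=24rq^2L$ columns.

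The template compiled from $F$ has at most $L$ pieces. Form $I$ by choosing its $j$-th piece from the $j$-th copy of the list. Theorems 3.5 and 3.6 give the identity and the bound on $N$. Both maps can be computed directly from their definitions. ∎

**Selectors as PROSE Programs.** Write a record as one string, with commas between its words. In the language of [1, Figure 1], the $i$-th word is extracted by

```
SubStr(x, RegPos(x, (.*?, \w+, i-1, 0)),
          RegPos(x, (\w+, .*?, i-1, 0)))
```

This is the term used in the running example of [1]. A selector with $I\neq\emptyset$ is a `Concat` of such terms. It needs no constants, offsets, case conversion or empty substrings. Our lower bounds therefore apply to that language, and to any other that can extract and join words.

**Remark.** Exponential dependence on $d$ is unavoidable in Theorem 4.1. If $r\ge d$, trees of depth $d$ compute at least $2^{q^d}$ different functions. There are only $2^N$ selectors, so $N\ge q^d$.

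## 5 The Cost of Generalization

We now turn to RQ2. Our analysis addresses three points:

1. **Running time:** Can any synthesizer generalize in polynomial time?
2. **Statistical queries:** What can be proved without a hardness assumption?
3. **Tractable cases:** Which features of short records cause the difficulty?

We use $\epsilon=\delta=1/4$. The lower bounds then hold for all smaller values, including the defaults $\epsilon=0.05$ and $\delta=0.02$ of [1].

### 5.1 Running Time

Fix a prime $q\in[n^3,2n^3]$ and let $\alpha=n^{-2}$. Let $\chi$ be the distribution of a centered normal variable with standard deviation $\alpha q/\sqrt{2\pi}$, rounded to the nearest integer. The problem $\mathrm{LWE}_n$ [6] is to distinguish two sources of independent samples from $\mathbb Z_q^n\times\mathbb Z_q$:

- pairs $(a,\langle a,s\rangle+\eta)$, where $s$ is a fixed secret, $a$ is uniform and $\eta\sim\chi$;
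- uniformly random pairs.

This problem is commonly conjectured to require time $2^{\Omega(n)}$.

**Theorem 5.1.** *Suppose a $(1/4,1/4)$-synthesizer for column selectors runs in time $T(N)$. Then $\mathrm{LWE}_n$ can be decided, for every secret and with error at most $2^{-n}$, using polynomially many samples and time*
$$2^{O(\sqrt n\log n)}\cdot T\big(2^{O(\sqrt n\log n)}\big).$$

*Proof.* Assume $n$ is large. Draw $m=(n+1)\lceil\log_2q\rceil+2n$ samples $(a_j,b_j)$ from the source, and keep them fixed.

*Generating examples.* Choose a uniform bit $\mu$ and a uniform subset $S\subseteq\{1,\dots,m\}$. As in Regev's cryptosystem [6], form
$$(a,b)=\sum_{j\in S}(a_j,b_j)+(0,\mu\lfloor q/2\rfloor).$$
Split the $n$ coordinates into $k=\lceil\sqrt n\rceil$ blocks of size at most $k$, and write $a^{(i)}$ for block $i$ of $a$. Let $v$ list the following elements of $\mathbb Z_q$:

- the value $b$;
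- the value $\langle a^{(i)},\sigma\rangle$, for every block $i$ and every vector $\sigma$ over $\mathbb Z_q$ of that block's length.

This gives $r\le1+kq^k$ variables. Apply Theorem 4.1 with $d=k+1$ and $\lambda=1$, so that $N=2^{O(\sqrt n\log n)}$. The example is $(X(v),E(\mu))$. Generating it does not require the secret.

*The distinguisher.* Run the synthesizer on independent examples generated in this way. Then generate one more example and evaluate the returned program on its input. Accept if the output is correct. Reject if it is incorrect, if no program is returned, or if either computation exceeds $T(N)$ steps. This takes time $\mathrm{poly}(N)\cdot T(N)$.

*Samples with a secret.* Let $\eta_j$ be the noise in sample $j$. Since
$$\mathbb E\sum_j|\eta_j|\le m(\alpha q+1/2)=o(q),$$
we have $\sum_j|\eta_j|<q/8$ with probability at least $0.99$. Fix samples for which this holds.

Consider the tree $F_s$ that reads $b$ and the $k$ variables $\langle a^{(i)},s^{(i)}\rangle$. These values determine
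$$b-\langle a,s\rangle=\sum_{j\in S}\eta_j+\mu\lfloor q/2\rfloor\pmod q.$$
The tree outputs $0$ if this residue is within $q/4$ of zero, and $1$ otherwise. It has depth $d$, and $F_s(v)=\mu$ for every choice of $S$ and $\mu$.

By Theorem 4.1, all generated examples are examples of a single column selector. Given the fixed samples, they are independent and identically distributed. The distinguisher therefore accepts with probability at least $0.99\cdot(3/4)^2>0.55$.

*Uniform samples.* For distinct subsets $S$ and $S'$, the two subset sums coincide with probability $q^{-(n+1)}$ over the samples. The samples thus describe a universal hash function of $S$.

The leftover hash lemma [12] states that a universal hash function from $\{0,1\}^m$ to a set of size $M$, together with its value on a uniform input, is within statistical distance $\frac12\sqrt{M/2^m}$ of the function together with an independent uniform value. Here $M=q^{n+1}$, so this distance is at most $2^{-n}$.

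If the subset sum in the final example is replaced by an independent uniform value, then its bit $\mu$ is independent of its input and the returned program together. Since $E(0)\ne E(1)$, the distinguisher accepts with probability at most $1/2+2^{-n}$.

Repeating the test $O(n)$ times on fresh samples reduces the error to $2^{-n}$. ∎

**Corollary 5.2.** *If $\mathrm{LWE}_n$ cannot be decided in time $2^{O(\sqrt n\log n)}$, then no $(1/4,1/4)$-synthesizer for column selectors runs in polynomial time. If it cannot be decided in time $2^{cn}$ for some $c>0$, then for some $\gamma>0$ no such synthesizer runs in time*
$$N^{\gamma\log N/(\log\log N)^2}.$$

*Proof.* The first statement is immediate. For the second, $\log N=O(\sqrt n\log n)$ implies $(\log N/\log\log N)^2=O(n)$. Theorem 5.1 then gives time $2^{O(\gamma n)+o(n)}$, which is below $2^{cn}$ for small $\gamma$. ∎

### 5.2 Statistical Queries

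A *statistical-query* synthesizer [10] sees averages instead of individual examples. It submits a function $\phi$ with values in $[-1,1]$ and receives $\mathbb E[\phi(x,f_I(x))]$, up to an adversarial additive error of at most $\tau\in(0,1]$. This models, for example, training a predictor from approximate population gradients.

**Theorem 5.3.** *For infinitely many $N$, there is a fixed distribution on short records with the following property. Every statistical-query $(1/4,1/4)$-synthesizer for $H_N$ under this distribution that makes at most $Q$ queries satisfies*
$$Q/\tau^2\ge N^{\Omega(\log N/\log\log N)}.$$

*Proof.* Apply Theorem 4.1 with $q=2$, $\lambda=1$ and $r=d^d$. Its construction gives $N=d^{\Theta(d)}$. Use the distribution of $X(v)$ for uniform $v$. For each set $A$ of $d$ variables, some selector outputs $E(\bigoplus_{i\in A}v_i)$. The number of these targets is
$$M=\binom rd\ge d^{d(d-1)}=N^{\Omega(\log N/\log\log N)}.$$

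We follow the standard argument for parities [11]. Write a query as
$$\phi(X(v),E(b))=\phi_0(v)+(-1)^b\phi_1(v),\qquad|\phi_1|\le1.$$
For target $A$, its expectation is $\mathbb E\phi_0+\widehat{\phi_1}(A)$, where the hat denotes a Fourier coefficient. Let the oracle answer $\mathbb E\phi_0$ whenever this is allowed, and answer exactly otherwise. By Parseval's identity, the answer $\mathbb E\phi_0$ is disallowed for at most $1/\tau^2$ sets $A$.

Fix the synthesizer's coins, and consider the run in which every answer is $\mathbb E\phi_0$. This is the actual run for all but at most $Q/\tau^2$ targets. Suppose it returns $f$. Set $g(v)=1$ if $f(X(v))=E(0)$, and $g(v)=-1$ otherwise. Error at most $1/4$ on target $A$ implies $\widehat g(A)\ge1/2$, which holds for at most four sets $A$.

For each choice of coins, the synthesizer thus succeeds on at most $Q/\tau^2+4$ targets. Averaging over the coins gives $Q/\tau^2+4\ge3M/4$. ∎

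### 5.3 Tractable Cases

Our hard records use two letters and two word lengths. Both are needed.

**Theorem 5.4.** *There is an $(\epsilon,\delta)$-synthesizer for column selectors, running in time polynomial in $N$, $1/\epsilon$ and $1/\delta$, under either of the following restrictions on the distribution:*

*(a) each column has the same length in all records;*

*(b) all words are powers of the letter $0$.*

*Proof.* (a) Let $w_i$ be the length of column $i$. All outputs have a common length $L$. Build a graph on pairs $(i,p)$ with $0\le i\le N$ and $0\le p\le L$. Include every edge $(i-1,p)\to(i,p)$. Include $(i-1,p)\to(i,p+w_i)$ if, in every example, $x_i$ occurs in the output at offset $p$.

Paths from $(0,0)$ to $(N,L)$ correspond exactly to consistent selectors, so one can be found in polynomial time. Since $|H_N|\le2^N$, the bound of Blumer et al. [5] shows that $\lceil(N\ln2+\ln(1/\delta))/\epsilon\rceil$ examples suffice.

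(b) We use the closure method for linear spaces (compare [20]). The output is determined by its length, which is a linear function of $(|x_1|,\dots,|x_N|)$. After $m$ examples, Gaussian elimination therefore predicts correctly whenever the new length vector lies in the rational span of the earlier ones.

Among any $m+1$ vectors in $\mathbb Q^N$, at most $N$ lie outside the span of the others. By symmetry, the expected error is at most $N/(m+1)$. Take $m\ge N/(\epsilon\delta)$ and apply Markov's inequality. ∎

## 6 Related Work

SynGuar [1] supplies our problem setting and both languages compared here. Its guarantees concern the number of examples. Recent work on interactive program induction likewise bounds the number of queries [21]. Our results concern the computation that remains once enough examples are available.

Several hardness results for string learning are known. Hamza and Kunčak [17] prove NP-completeness for synthesizing small string-to-string automata from examples, a result tied to the form of the answer. Schapire [16] proves representation-independent hardness for pattern languages. There, the words substituted into the pattern are hidden, and even evaluating a known target is hard. In our setting all words are visible, and a known target can be evaluated in linear time.

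Templates are programs over a monoid, as in Barrington's simulation of formulas [13]. His construction cancels intermediate results using group inverses, which concatenation lacks. The closest precedent that we know for words is the work of Karhumäki and Plandowski [14], refined by Karhumäki and Saarela [15]. They use erasable words and coincidences among periodic words to build equations that fail only when a fixed, small number of conditions hold together. This idea informed our construction. For synthesis we need arbitrary depth and a single program whose entire output depends only on the leaf label. We obtain both with nonempty words of length at most two.

Theorem 4.1 is a prediction-preserving reduction in the spirit of Pitt and Warmuth [22]. Using decryption as a hard target is due to Kearns and Valiant [7], and Klivans and Sherstov [8] applied this method to Regev's cryptosystem. Enumerating the possibilities for one block of coordinates at a time is familiar from algorithms for noisy linear equations [9]. We claim no novelty for the resulting hardness of shallow trees, or for the parity argument of [11]. Our contribution is the simulation that transfers them to concatenation. Daniely and Vardi [18] give representation-independent hardness results for many other classes.

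## 7 Conclusion

Removing conditionals from a string language does not remove its ability to branch. Deleting columns and joining the rest is enough to evaluate a decision tree and conceal the path taken. Under a standard lattice assumption, generalization for such programs therefore takes superpolynomial time, although linearly many examples suffice.

Our hard distributions are highly structured, and we make no claim about the fuzzers used in [1]. We also give no algorithm matching the quasi-polynomial lower bounds. A shorter encoding for particular functions, such as parity, would strengthen the statistical-query bound, and we leave its existence open.
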